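# Online VNF Service Chain Placement with Subpolynomial Congestion and Migration Overheads on a Non-Blocking Fabric

Claude

*Autonomous unpublished manuscript*

Abstract—**An operator of virtualized network functions (VNFs) must migrate instances as traffic changes, or some link becomes congested. We ask whether an online algorithm can compete, in both congestion and migrations, with a schedule that knows all future traffic. We consider $N$ unit-size instances on identical servers joined by a non-blocking fabric. Service traffic and unobserved background traffic are arbitrary, but fixed in advance. We give a randomized algorithm that uses three times the server capacity. Against any offline schedule that meets announced congestion targets, it is $2^{O(\sqrt{\log N})}$-competitive with that schedule's migrations and deployments. In each slot it also meets the target within the same factor, with high probability. Neither factor depends on the time horizon. The main tool is a randomized cut that rarely changes and whose load has an exponential tail. We also prove that on unbounded horizons, an algorithm that never fails must in general lose a polynomial factor. The online guarantees are information-theoretic: the algorithms do not run in polynomial time.**

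## I. Introduction

Network function virtualization runs firewalls, load balancers and similar functions as software instances in a datacenter. The instances form service chains and exchange traffic. The operator decides which instances to keep deployed, where to run them, and when to migrate them.

Wang, Wu, Le and Lau [1] asked for an online solution that has close to the offline cost and keeps congestion low under unknown background traffic. They solved the provisioning part with competitive ratio $e/(e-1)$. For placement, they bounded the regret against the best placement reachable from the algorithm's own previous placement. That baseline inherits the algorithm's earlier decisions, so it can be much worse than the best schedule in hindsight. This leaves the following problem:

*If some offline schedule keeps every link below a congestion target with few migrations, can an online algorithm come close on both counts, however the traffic changes?*

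There are two difficulties. (i) The number of placements is exponential, so generic online methods lose a factor polynomial in $N$. (ii) Congestion is a maximum over links, so bounds on expected traffic do not suffice. For example, suppose an instance has many partners, and each good placement separates it from only a few of them. A rounding rule can separate every pair with the right probability and still occasionally separate all of them at once. With many servers, this happens somewhere in almost every slot.

Our contributions are as follows.

▷ For unit-size instances on identical servers with a non-blocking fabric, we answer the question with factors $2^{O(\sqrt{\log N})}=N^{o(1)}$, using three times the server capacity (Theorem 1). The congestion bound holds with high probability in each slot, and with certainty on polynomial horizons.

▷ We construct a randomized cut that follows a changing distribution over cuts, rarely moves an instance, and is very unlikely to be much heavier than the cuts it follows (Theorem 6). It gives polylogarithmic factors for two uncapacitated sites. It also gives a polylogarithmic approximation for offline min-max $s$–$t$ cut in quasi-polynomial time.

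▷ We show that the failure probability cannot be removed on unbounded horizons. For a suitable number of servers, never exceeding $\beta$ times the target forces a competitive ratio of order $N/(\beta^4\log N)$ (Theorem 9).

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents and analyzes the algorithms. Sec. V contains the lower bound and two extensions, and Sec. VI concludes.

## II. Related Work

Online VNF scaling is studied in [2] with ample bandwidth, and in [1] with stochastic background traffic. Offline, Bansal *et al.* study minimum-congestion mapping [3] and min-max graph partitioning [4]. The latter is essentially our problem for a single slot. Its uncrossing step depends on the traffic matrix and does not control migrations. Charikar, Gupta and Schwartz [5] give a polynomial-time $O(\sqrt N)$-approximation for the $s$–$t$ cut that minimizes the largest cut weight at a vertex.

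The closest online model is dynamic balanced graph partitioning, which charges for migrations and for *total* inter-server traffic. With servers of size $k$ and constant augmentation, Avin *et al.* [6] obtain ratio $O(k\log k)$. Polylogarithmic ratios are known for perfectly partitionable demands [7] and ring demands [8]. These results do not bound the load on an individual link.

Our benchmark is competitive recourse in the sense of Bhattacharya *et al.* [9], who treat packing and covering constraints on the decision variables. Cut constraints do not have that form. For our problem, the only earlier guarantees we know come from general metrical task systems [10], and they are polynomial in $N$.

We use several known ideas. Designing online algorithms through the minimax theorem and the posterior of the offline optimum is developed by Kesselheim *et al.* [11]. A posterior is combined with lazily updated distances in [12]. We also use random shifts as in Miller, Peng and Xu [13], landmark sampling as in Thorup and Zwick [14], and a level-by-level moment bound like that for robust paths [15]. Identity (4) below is a variant of McShane's extension formula [16]. The new ingredient is the alternating recursion built on this identity, together with its analysis.

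## III. Problem Model

### A. System Model

There are $U$ servers, each with room for $k$ instances. The instances come from a pool that fits in the datacenter. After adding dummies, the pool has $N=Uk\ge2$ members. The fabric is non-blocking, so only the access link of each server can be congested.

At the start of slot $t$, the operator receives a *request*, which specifies:

- the instances that must be running;
- the traffic $w_{ii'}(t)=w_{i'i}(t)\ge0$ between each pair of them;
- the traffic $\alpha_i(t)\ge0$ between each of them and the outside;
- a congestion target $\Lambda(t)>0$, for example the link capacity.

Other instances carry no traffic. This covers any number of service chains, including those with the proportional routing of [1]. The link of server $u$ also carries background traffic $l_u(t)\ge0$, which is never observed. The whole input is fixed in advance.

Two choices differ from the main model of [1]. We measure congestion on physical links, as suggested in [1, Sec. V-B]. We also count migrations in total instead of capping them per slot.

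### B. Problem Formulation

After seeing the request, the operator chooses a placement $x$. It loads the link of server $u$ with

$$y_u(x,t)=\sum_{i:\,x(i)=u}\Big(\alpha_i(t)+\sum_{i':\,x(i')\ne u}w_{ii'}(t)\Big). \tag{1}$$

The congestion level is $\max_u\{y_u(x,t)+l_u(t)\}$.

An offline schedule is *feasible* if, in every slot $t$, it runs all required instances, puts at most $k$ on each server, and has congestion level at most $\Lambda(t)$. We consider only inputs that have a feasible schedule. Let $\mathrm{OPT}$ be the least number of migrations plus deployments in such a schedule. We write $[n]=\{1,\dots,n\}$.

## IV. Online Algorithms for VNF Provisioning and Placement

Our main result is the following.

**Theorem 1.** *Fix $a\ge1$. In the model of Sec. III there are $\beta=2^{O(\sqrt{\log N})}$ and a randomized online algorithm such that, on every feasible input of any length:*

*(i) no server ever hosts more than $3k$ instances;*

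*(ii) in each slot $t$, the congestion level is at most $\beta\Lambda(t)$ with probability at least $1-N^{-a}$;*

*(iii) the expected number of migrations is at most $\beta(\mathrm{OPT}+N)$.*

*If there are at most $N^a$ slots, then (ii) can be made to hold with probability one.*

### A. Online VNF Provisioning

We assign a server to every pool member, whether or not it is deployed. Placement then never forces a deployment or a removal. Any provisioning rule can therefore run alongside our algorithm, including the ski-rental rule of [1].

Call a placement of the whole pool *balanced* if it has exactly $k$ instances per server. A feasible schedule extends to balanced placements by parking undeployed instances in the free positions. Each migration or deployment displaces at most one parked instance.

Scale each slot so that $\Lambda(t)=1$. Let $\mathrm{OPT}_0$ be the fewest migrations in a sequence of balanced placements with $y_u\le1$ throughout, where the first placement is free. Then $\mathrm{OPT}_0\le2\,\mathrm{OPT}$. Feasibility also gives $l_u(t)\le1$, so background traffic adds at most one to our congestion factor. From now on we ignore background traffic and compare with $\mathrm{OPT}_0$.

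### B. Online VNF Placement

We first reduce to a known distribution over inputs.

**Lemma 2.** *Suppose that for every prior with full support on a finite set of feasible request sequences of a common length, some online algorithm has three properties:*

- *it respects capacity $3k$;*
- *it has $\Pr(\max_u y_u>\beta)\le N^{-a}$ for each sequence and slot;*
- *its expected number of migrations, averaged over the prior, is at most $\beta(\mathbb E\,\mathrm{OPT}_0+N)$.*

*Then one algorithm has these properties on every individual feasible sequence.*

*Proof:* Fix the finite set of sequences. The mixtures of deterministic algorithms with the first two properties form a polytope. The expectation of migrations minus $\beta(\mathrm{OPT}_0+N)$ is bilinear in the mixture and the prior. Its minimum over the polytope is at most zero for every full-support prior, and by continuity for every prior. The minimax theorem gives one mixture that works for all sequences in the set.

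A request matters only through the balanced placements with $\max_u y_u\le1$ and the placements with $\max_u y_u\le\beta$. There are thus finitely many types of request, and we keep one representative of each. Shorter sequences can be padded with empty requests. So for every $T$, some algorithm works on all sequences of length at most $T$.

Deterministic online algorithms form a countable product of finite sets, and the probability measures on this product form a compact space. The solutions for $T=1,2,\dots$ are nested, closed and nonempty, so they have a common point. ■

Fix such a prior on sequences $\sigma$ of length $T$. For each $\sigma$, fix a schedule $X_1,\dots,X_T$ attaining $\mathrm{OPT}_0$. Let $P_t$ be the posterior of $\sigma$ given the first $t$ requests.

**Parameters.** We assume that $N$ is large. For smaller $N$, use the parameters of a fixed large value. Put $\Gamma=\ln^2N$ and $\kappa=\ln^4N$. Let $H$ and $h$ be the least positive integers with

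$$m:=2^{H^2}\ge3N^{a+7},\qquad \kappa^{2h}\ge N^{a+4}.$$

Define

$$B=2^H,\quad \rho_g=100^{-g},\quad r=\rho_H/8,\quad \epsilon=1/h,\quad L=\kappa^{11}/r^3,$$

$$r_j=r\kappa^{-2j},\quad \tau_j=\kappa r_j,\quad \eta_j=r_j/\kappa,\quad \delta=\eta_{h+1}.$$

Then $h\le\ln N$, $(1+\epsilon)^h\le3$, $m^{h+1}=e^{o(\Gamma)}$ and $\delta\ge N^{-a-6}$. The numbers $B$, $1/r$ and $L$ are $2^{O(\sqrt{\log N})}$. We call a probability *negligible* if it is $e^{-\Omega(\Gamma)}$. A union bound over $e^{o(\Gamma)}$ events preserves this property.

**Landmarks.** A landmark is a snapshot of an instance's unknown offline server. Time is divided into phases.

In the first slot $t$ of a phase, each instance $i$ creates the landmark $X_t(i)$ and takes it as its *proxy* $p_t(i)$. In a later slot, it keeps its proxy unless the $P_t$-probability that the proxy differs from $X_t(i)$ exceeds $\delta$. In that case it creates $X_t(i)$ as its new proxy. The phase ends after the first slot in which its landmark count exceeds $m-N$.

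Number the landmarks of a phase by $[m]$, in order of creation, and let $X(p)$ be the value of landmark $p$. Unused numbers get a fixed server. Given the history at the start of the phase, every $X(p)$ is a function of $\sigma$, even before landmark $p$ is created. Hence

$$d_t(p,q)=P_t\big(X(p)\ne X(q)\big)$$

is a pseudometric on $[m]$ and a martingale in $t$. Put $\mu_t(i)=d_t(p_{t-1}(i),p_t(i))$, with $\mu_t(i)=0$ in the first slot of a phase.

**Lemma 3.** *We have $\mathbb E\sum_{t,i}\mu_t(i)\le\mathbb E\,\mathrm{OPT}_0$. The expected number of phases is at most $1+\mathbb E\,\mathrm{OPT}_0/N$.*

*Proof:* The expected sum is the expected number of replacements in which the old and new proxies have different values. Each of these witnesses a different offline migration. Every replacement has $\mu_t(i)>\delta$, and every completed phase has more than $m-2N\ge N/\delta$ replacements. ■

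**A randomized cut.** Let $Y(p)$, $p\in[m]$, be $0/1$ functions of $\sigma$. We want a set close to $\{p:P_t(Y(p)=1)>\theta\}$ that rarely changes and cuts little traffic.

To make the posterior move slowly, the cut algorithm reveals each request to itself in *steps*. It first reads many independent hints. Each hint equals the true request with a small probability, and is otherwise uniform on the finite set of requests. The last step reveals the request.

Call a step *smooth* if it changes the posterior of $\sigma$ by at most $\delta/3$ in total variation. With weak enough hints, all hint steps are smooth. With enough of them, the law of large numbers makes the last step smooth with probability at least $1-1/T$, for every history and request. We write $P$ for the current posterior, which equals $P_t$ at the end of slot $t$.

For a word $v=c_1\cdots c_j$ over $[m]$, with $j\le h+1$, let $E_v$ be the event that $Y(c_1),Y(c_2),\dots$ equal $1,0,1,0,\dots$. Define

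$$\pi_v=P(E_v),\qquad f_v=(1+\epsilon)^{j-1}\pi_v,\qquad d_v(p,q)=P\big(E_v,\ Y(p)\ne Y(q)\big).$$

For $|vc|=j\le h$, define the *gap* $\Delta_{vc}(p)=f_{vp}-f_{vc}+f_{vcp}$. Let $A_p$ be the event that $Y(p)$ has the value prescribed for position $j$. Expanding the three terms gives

$$\Delta_{vc}(p)=(1+\epsilon)^{j-1}\big[P(E_v\cap A_p\setminus A_c)+\epsilon P(E_v\cap A_c\setminus A_p)\big]. \tag{2}$$

Consequently,

$$\Delta_{vp}(p)=0,\qquad \Delta_{vc}(p)\ge\epsilon\, d_v(p,c),\qquad |\Delta_{vc}(p)-\Delta_{vc}(q)|\le3d_v(p,q), \tag{3}$$

and therefore

$$f_{vp}=\max_c\,\{f_{vc}-f_{vcp}\}. \tag{4}$$

Alg. 1 unrolls (4) to depth $h$. It uses lazily updated values to obtain stability, and independent noise at each word to obtain concentration.

**Algorithm 1: Stable Randomized Cut**

Input: $Y$, threshold $\theta$. Output: sets $S_t\subseteq[m]$.

1. At the start, draw independent $\xi_v$ uniform on $[-r_{|v|},r_{|v|}]$ for $|v|<h$, and independent standard Gumbel variables $\gamma_v$ for $1\le|v|\le h$. The noise is *bounded* if all $|\gamma_v|\le\Gamma$.
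2. For $1\le|v|\le h+1$, keep a *record* $\tilde f_v$, initially $f_v$. After each step, reset it to $f_v$ if $|\tilde f_v-f_v|>\eta_{|v|}$.
3. For $|v|=h$, put $V_v(p)=\tilde f_{vp}$. For $|v|=j-1<h$, put
$$V_v(p)=\xi_v+\max_c\,\{\tilde f_{vc}+\tau_j\gamma_{vc}-V_{vc}(p)\}. \tag{5}$$
4. At the end of slot $t$, output $S_t=\{p:V_\emptyset(p)>\theta\}$ if the noise is bounded, and $S_t=\emptyset$ otherwise.

**Clustering.** We use these cuts as balls around sampled landmarks. The sample becomes denser as the radius shrinks, so that each cluster meets few earlier balls.

For a level $g\in[H]$, put $M_g=\Gamma B^{H-g+1}$. Instance $i$ is *sparse at level $g$* in slot $t$ if at most $M_g$ landmarks lie within $d_t$-distance $50\rho_g$ of $p_t(i)$. This always holds for $g=1$. Let $A_t(i,g)$ be the set of landmarks within distance $\rho_g$ of $p_t(i)$ if $i$ is sparse at level $g$, and let it be empty otherwise.

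**Algorithm 2: Online Clustering in One Phase**

1. At the start, sample each pair $(g,o)\in[H]\times[m]$ independently with probability $B^{g-H}$.
2. For each pair, run an independent copy of Alg. 1 with $Y(p)=\mathbf 1[X(p)=X(o)]$ and $\theta=1-3\rho_g/4$. Call its output $S_t^{g,o}$.
3. For each $(i,g)$, keep a *watch list* $W$, in epochs. An epoch starting in slot $s$ sets $W=A_s(i,g)$ and has *anchor* $p_s(i)$. In a later slot $t$, start a new epoch if $p_t(i)$ is farther than $\rho_g$ from the anchor, or if $|W\cup A_t(i,g)|>3M_g$. Otherwise add $A_t(i,g)$ to $W$.
4. The *name* of $i$ is the lexicographically first sampled $(g,o)$ such that $o$ is on its level-$g$ list and $p_t(i)\in S_t^{g,o}$. If there is none, $i$ uses a private name. Instances with the same name form a *cluster*.

**Algorithm 3: Complete Online Algorithm for Slot $t$**

1. Update the proxies and clusters. Different phases use different names.
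2. The *nominal size* of a cluster is its size when it was last placed. Remove every cluster whose arrivals plus departures since then exceed one eighth of its nominal size.
3. Place the new and the removed nonempty clusters one at a time. Each goes to a uniformly random server among those with total nominal size at most $10k/7$.

### C. Analysis of Algorithm 1

For $|vc|=j$, the *score* of letter $c$ at $v$ for $p$ is $\tau_j\gamma_{vc}-\Delta_{vc}(p)$. The letter is *near-best* if its score is within $5r_j$ of the largest score at $v$.

A word of length at most $h$ is near-best for $p$ if each letter is near-best at the preceding prefix. The near-best words of length $h+1$ are the words $vp$ with $v$ near-best. A word $v$ is *small* if $\pi_v\le\kappa^{4-2|v|}$.

**Lemma 4.** *Suppose the noise is bounded and every record is within $2\eta_{|v|}$ of $f_v$. Then, for every $p$:*

*(i) $|V_v(p)-f_{vp}|\le(1+\epsilon/2)r_{|v|}$ for all $|v|\le h$;*

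*(ii) every maximizer in (5) has score within $4r_j$ of the largest;*

*(iii) every word that is near-best for $p$ is small.*

*Proof:* Claim (i) is clear for $|v|=h$. Suppose it holds at length $j$. Then the term for $c$ in (5) differs from $f_{vp}$ plus the score of $c$ by at most $2r_j$. This gives (ii). By (3), the largest score lies in $[-\tau_j\Gamma,\tau_j\Gamma]$. The error at $v$ is therefore at most $r_{j-1}+\tau_j\Gamma+2r_j\le(1+\epsilon/2)r_{j-1}$.

For (iii), let $vc$ be near-best, with $|vc|=j\le h$. Comparing $c$ with the letter $p$ gives $\Delta_{vc}(p)\le3\tau_j\Gamma$. By (3),

$$\pi_{vcp}\le d_v(p,c)\le3\tau_j\Gamma/\epsilon\le r_{j-1}.$$

For $j=h$, this shows that $vcp$ is small. For $j\ge2$, applying the same bound to $v$ gives

$$\pi_{vc}\le\pi_{vp}+d_v(p,c)\le r_{j-2}+r_{j-1}\le\kappa^{4-2j}.$$

Words of length at most one are always small. ■

Let $K_p(v)$ be the probability of obtaining the prefix $v$ when each letter $c$, following a prefix $v'$ of length $j-1$, is drawn with probability proportional to $\exp(-\Delta_{v'c}(p)/\tau_j)$. The letter in position $h+1$ is always $p$.

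**Lemma 5.** *A word $v$ is near-best for $p$ with probability at most $2K_p(v)$. The number of near-best letters at a given word has mean at most $e^{5/\kappa}$, and exceeds $\Gamma$ with negligible probability.*

*Proof:* At a word $v$ of length $j-1$, the variables $\exp(-\text{score}/\tau_j)$ are independent exponentials with rates $\exp(-\Delta_{vc}(p)/\tau_j)$. A letter is near-best when its variable is at most $e^{5/\kappa}$ times the minimum. This has probability at most $e^{5/\kappa}$ times its share of the total rate. The bound on the mean follows. Multiplying along a word proves the first claim, since $e^{5h/\kappa}\le2$.

By memorylessness, the number of near-best letters other than the winner is dominated by a Poisson variable whose mean is $e^{5/\kappa}-1$ times a standard exponential. That variable is at least $n$ with probability $(1-e^{-5/\kappa})^n$. ■

**Theorem 6.** *Alg. 1 has the following properties.*

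*(a) Accuracy. Every $p\in S_t$ has $P_t(Y(p)=1)>\theta-2r$. If the noise is bounded, $S_t$ contains every $p$ with $P_t(Y(p)=1)\ge\theta+2r$. The noise is unbounded with negligible probability.*

*(b) Load. Fix the first $t$ requests. Let $Y_i$, $i\in[N]$, be $0/1$ functions of $\sigma$, and let $p(i)\in[m]$ satisfy $P_t(Y_i\ne Y(p(i)))\le\delta$. Let $\omega_{ii'}\ge0$ be weights on ordered pairs with $\sum\omega_{ii'}|Y_i-Y_{i'}|\le2$, $P_t$-almost surely. Then there is a function $Z\in[0,L]$ of the algorithm's coins with*

$$\mathbb E Z\le L\sum\omega_{ii'}P_t(Y_i\ne Y_{i'})$$

*such that, with probability at least $1-8N^{-a-3}$, the pairs for which $S_t$ separates $p(i)$ from $p(i')$ have total weight at most $Z$.*

*(c) Stability. Let $p_t\in[m]$ and $\mu_t\ge0$ be determined by the first $t$ requests, with $\mu_t\ge\max\{\delta,P_t(Y(p_{t-1})\ne Y(p_t))\}$ whenever $p_t\ne p_{t-1}$. Let $J$ be a set of slots after the first, where the first $t-1$ requests determine whether $t\in J$. The expected number of $t\in J$ with $\mathbf 1[p_t\in S_t]\ne\mathbf 1[p_{t-1}\in S_{t-1}]$ is at most*

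$$L\,\mathbb E\Big[\#\{\text{maximal intervals of }J\}+\sum_{t\in J}\mu_t\Big].$$

*Proof:* Part (a) follows from Lemma 4(i) and a union bound on the Gumbel variables.

*Part (b).* Condition on the hints, so that the records are fixed. Write $d_v(i,i')=P_t(E_v,\,Y_i\ne Y_{i'})$. The hypothesis on the weights gives

$$\sum\omega_{ii'}d_v(i,i')\le2\pi_v. \tag{6}$$

Propagate the threshold by $\theta_\emptyset=\theta$ and $\theta_{vc}=\xi_v+\tilde f_{vc}+\tau_j\gamma_{vc}-\theta_v$, where $j=|vc|\le h$. The empty word is *live* for every $p$. The word $vc$ is live for $p$ if all of the following hold:

- $v$ is live for $p$, and $vc$ is small;
- $c$ is near-best at $v$ for $p$, and there are at most $\Gamma$ such letters;
- $|\theta_{vc}-f_{vcp}|\le(1+\epsilon)r_j$.

Expose the independent blocks $(\xi_v,(\gamma_{vc})_c)$ in order of $|v|$. Given the Gumbel variables of $v$, the last condition has probability at most $(1+\epsilon)r_j/r_{j-1}$ over $\xi_v$. By Lemma 5, a word that is live for $p$ has at most $(1+2\epsilon)\kappa^{-2}$ live children in expectation. Hence the probability that some word of length $h$ is live for some $p(i)$ is at most $Ne^2\kappa^{-2h}\le e^2N^{-a-3}$.

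Define the load at depth $j$ by

$$F_j=\frac1{r_j}\sum_{|v|=j}\sum_{i,i'}\omega_{ii'}\,\mathbf 1[v\text{ is live for }p(i)]\,d_v(i,i').$$

Group its terms by the parent word. Given the blocks of words shorter than $j-1$, the groups are independent. Since $d_{vc}\le d_v$, their total mean is at most $(1+2\epsilon)F_{j-1}$. A live parent is small, so by (6) each group is at most

$$b:=2\Gamma\kappa^6/r.$$

For $0\le z\le\epsilon/b$, the inequality $e^x\le1+(1+\epsilon)x$ on $[0,\epsilon]$ now gives

$$\mathbb E[e^{zF_j}\mid\text{earlier blocks}]\le\exp(ze^{3\epsilon}F_{j-1}).$$

Iterate from $z=\epsilon e^{-3}/b$, and use $F_0\le2/r\le b$. We obtain $\mathbb E e^{zF_j}\le e$. Thus all $F_j$ are at most $e^3bh\Gamma$, except with negligible probability. Put

$$Z=\min\Big\{L,\ 16h\kappa^2\sum_{j<h}F_j\Big\}.$$

The truncation at $L$ is active only with negligible probability. Since $\mathbb EF_j\le e^2F_0$, the bound on $\mathbb EZ$ holds.

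It remains to charge the separated pairs. We may assume that the noise is bounded, that no word has more than $\Gamma$ near-best letters for any landmark, and that no word of length $h$ is live for any $p(i)$.

Suppose $S_t$ separates $p=p(i)$ from $q=p(i')$. Say that $v$ *splits* them if $\theta_v$ lies weakly between $V_v(p)$ and $V_v(q)$. The empty word splits them and is live for $p$.

Let $v$, of length $j-1<h$, split them and be live for $p$. Write $\{p,q\}=\{x,y\}$ with $V_v(x)\ge\theta_v\ge V_v(y)$, and let $c$ be a maximizer in (5) for $x$. Then

$$V_{vc}(x)\le\theta_{vc}\le V_{vc}(y),$$

so $vc$ splits them too.

Suppose in addition that $d_v(p,q)\le\epsilon r_j/8$. By Lemma 4(ii) and (3), $c$ is near-best for $p$. By Lemma 4(iii), $vc$ is small. By Lemma 4(i) and $|f_{vcp}-f_{vcq}|\le3d_v(p,q)$, we have $|\theta_{vc}-f_{vcp}|\le(1+\epsilon)r_j$. Hence $vc$ is live for $p$.

This descent cannot reach length $h$. It therefore stops at a live word $v$, of some length $j-1$, with $d_v(p,q)>\epsilon r_j/8$. There,

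$$d_v(i,i')\ge d_v(p,q)-2\delta\ge\epsilon r_j/16.$$

The pair contributes at least $\omega_{ii'}/(16h\kappa^2)$ to $F_{j-1}$, which proves (b).

*Part (c).* Put $\chi_v(n)=1$ if step $n$ is smooth, record $v$ is reset in it, and $v$ is small after it. Otherwise put $\chi_v(n)=0$. A reset in a smooth step changes the record by at most $2\eta_{|v|}$.

We first bound the future resets. Let $R=\kappa^{4-2|v|}$. At a counted reset, the old and new values both lie in $[0,4R]$ and differ by more than $\eta_{|v|}$. The values of $f_v$ at successive resets, stopped at the final step, form a martingale. Apply the convex function $x\mapsto(\max\{4R-x,0\})^2$ to it. This function lies in $[0,16R^2]$, and at a counted reset it exceeds its tangent at the old value by at least $\eta_{|v|}^2$.

It follows that, given any history, the expected number of future counted resets is at most $1+16R^2/\eta_{|v|}^2=Q-1$, where $Q=2+16\kappa^{10}/r^2$. Define

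$$\psi_v(n)=\frac{\eta_{|v|}}Q\,\mathbb E\Big[\sum_{n'>n}\chi_v(n')\ \Big|\ \text{history through step }n\Big],\qquad \psi'_v(n)=\psi_v(n)+\frac{\eta_{|v|}}Q\chi_v(n).$$

Both lie in $[0,\eta_{|v|}]$. The conditional mean of $\psi'_v(n)$ before step $n$ is $\psi_v(n-1)$.

Next define a potential. Put $\Phi_v(p)=\psi_{vp}$ for $|v|=h$. For $|v|=j-1<h$, put

$$\Phi_v(p)=-\tau_j\ln\sum_c\exp\Big(-\frac{\Delta_{vc}(p)+\psi_{vc}+\Phi_{vc}(p)}{\tau_j}\Big).$$

Write $\Phi=\Phi_\emptyset$. It is jointly concave in $(\Delta,\psi)$. Since $\min_c\Delta_{vc}(p)=0$, induction gives $|\Phi_v|\le r_{|v|}/2$ whenever all $\psi_v\in[0,\eta_{|v|}]$.

Thus $|\psi_{vc}+\Phi_{vc}|\le r_j$. These terms change each normalized exponential weight by a factor of at most $e^{2/\kappa}$. By the chain rule, $\partial\Phi(p)/\partial\psi_v\ge K_p(v)/2$ throughout this range.

Consider a step $n$ of slot $t$, with $p=p_{t-1}$. Using the gaps after the step, put

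$$G_n=\sum_vK_p(v)\,\eta_{|v|}\,\chi_v(n).$$

The gaps are martingales. By Jensen's inequality, replacing the old $(\Delta,\psi)$ by the new $(\Delta,\psi')$ does not increase $\Phi(p)$ in conditional expectation. Lowering $\psi'$ to $\psi$ then decreases it by at least $G_n/(2Q)$. Hence, conditionally on the history before the step,

$$\mathbb EG_n\le2Q\,\mathbb E[\text{decrease of }\Phi(p)\text{ in step }n]. \tag{7}$$

In a smooth step with bounded noise, Lemma 4 applies to both the old and the new records, relative to the new posterior. So all old and new maximizers are near-best, and all near-best words are small. Induction on (5) bounds the change of $V_\emptyset(p)$ by

$$\sum_{v\text{ near-best for }p}2\eta_{|v|}\chi_v(n).$$

By Lemma 5, this has mean at most $4G_n$ over the noise. The shift $\xi_\emptyset$ is independent and uniform on an interval of length $2r$. The membership of $p$ therefore changes with probability at most $2G_n/r$.

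At the end of the slot, switch from $p_{t-1}$ to $p_t$. If they differ, $V_\emptyset$ changes by at most $3\mu_t+2\delta\le5\mu_t$, because only the last level of (5) depends directly on the landmark. By (3), $\Phi$ changes by at most $3h\mu_t+\delta\le4h\mu_t$.

Sum over the steps of the slots in $J$ and use (7). The potential telescopes on each maximal interval, leaving at most $r$. The expected number of non-smooth steps is at most $\mathbb E|J|/T$, which is at most the expected number of intervals. The total is at most

$$(4Q+1)\,\mathbb E\,\#\{\text{intervals}\}+\frac{16Qh+3}{r}\,\mathbb E\sum_{t\in J}\mu_t.$$

Both coefficients are at most $L$. ■

### D. Analysis of Algorithms 2 and 3

By Theorem 6(a),

$$\{p:d_t(o,p)\le\rho_g/2\}\subseteq S_t^{g,o}\subseteq\{p:d_t(o,p)\le\rho_g\}. \tag{8}$$

The second inclusion always holds. The first holds when the noise is bounded.

Each member $i$ of a cluster $(g,o)$ thus has $P_t(X_t(i)=X(o))\ge1-\rho_1-\delta\ge0.98$. The offline server $X(o)$ holds $k$ instances, with external traffic at most $1$. Taking expectations, every cluster has size at most $1.03k$ and external traffic at most $2$. Put $D=2H\Gamma B$.

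**Lemma 7.** *The expected total number of name changes is $O(LD/r)(\mathbb E\,\mathrm{OPT}_0+N)$.*

*Proof:* Fix a phase, an instance $i$ and a level $g$. Write $M=M_g$, $\rho=\rho_g$ and $\mu=\sum_t\mu_t(i)$, summing over the phase. Expectations are conditional on the history at its start.

Suppose an epoch ends because the proxy is far from the anchor. Then their values differ with conditional probability more than $\rho$, and a difference requires a change of value between consecutive proxies in that epoch. So the expected number of such endings is at most $\mathbb E\mu/\rho$.

Otherwise an epoch ends by overflow. In one epoch, at most $4M$ landmarks enter the list or are about to enter it at an overflow. Each is within $2\rho$ of the anchor at that time. By the maximal inequality for nonnegative martingales, it later reaches distance $49\rho$ with probability at most $2/49$. The expected number that escape in this way is at most $8M/49$.

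At an overflow, $A_t(i,g)$ is nonempty, so $i$ is sparse. Hence more than $2M$ of these landmarks have escaped. By Markov's inequality, each epoch overflows with conditional probability less than $1/2$. Therefore

$$\mathbb E\,\#\{\text{epochs}\}\le2(1+\mathbb E\mu/\rho).$$

A name changes only if a sampled landmark enters or leaves a list, or if the proxy's membership changes in a sampled set on a list. Each epoch has at most $3M$ insertions, and the list never has more than $3M$ members.

For each $o$, apply Theorem 6(c) to the slots $t$ of the phase for which $o$ was on the list in slot $t-1$. Sampling is independent of the lists and cuts, and $MB^{g-H}=\Gamma B$. Level $g$ therefore causes $O(L\Gamma B/\rho)(1+\mathbb E\mu)$ changes in expectation.

Sum over levels, instances and phases, add $N$ changes at the start of each phase, and apply Lemma 3. ■

The *load* of a cluster is its external traffic plus its traffic with other clusters.

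**Lemma 8.** *Fix the first $t$ requests. With probability at least $1-9N^{-a-1}$, every cluster has load at most $2LD$, and the loads sum to at most $5LDU$.*

*Proof:* We drop the index $t$. Let $\mathcal N(i)$ consist of the sampled pairs $(g,o)$ such that $i$ is sparse at level $g$ and $d(p(i),o)\le50\rho_g$. Except with negligible probability, the following hold:

- All copies of Alg. 1 have bounded noise.
- We have $|\mathcal N(i)|\le D$ for every $i$. This is a Chernoff bound, since each level contributes at most $\Gamma B$ in expectation.
- If $i$ is not sparse at level $g\ge2$, some sampled $(g-1,o)$ has $d(p(i),o)\le50\rho_g=\rho_{g-1}/2$. The expected number of such pairs exceeds $\Gamma$.

Let $(g,o)$ be the first sampled pair with $p(i)\in S^{g,o}$. It exists by (8), because all pairs at level $H$ are sampled. By the third property and (8), $i$ is sparse at every level up to $g$. So $o$ is on its list, $(g,o)$ is its name, and $(g,o)\in\mathcal N(i)$.

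Condition on the sample. For each of the at most $ND\le N^2$ pairs in $\bigcup_i\mathcal N(i)$, apply Theorem 6(b) with

$$Y_i=\mathbf 1[X_t(i)=X(o)],\qquad \omega_{ii'}=w_{ii'}\,\mathbf 1[(g,o)\in\mathcal N(i)].$$

The hypothesis holds because the offline server $X(o)$ has load at most $1$. We obtain independent variables $Z_{g,o}\in[0,L]$. They all bound the corresponding cuts with probability at least $1-8N^{-a-1}$.

If two instances have different names, the set with the earlier name separates their proxies. Their traffic is therefore counted in that set's variable. Moreover,

$$\mathbb E\sum Z_{g,o}\le LD\sum_{i,i'}w_{ii'}P_t\big(X_t(i)\ne X_t(i')\big)\le LDU.$$

By a Chernoff bound, the sum is at most $2LDU$ except with negligible probability. Total external traffic is at most $U$. So the cluster loads sum to at most $4LDU+U$.

Now fix a cluster $(g,o)$ and a member $i_0$. Consider traffic from a member $i$ to a non-member $i'$. If $p(i')\notin S^{g,o}$, it is counted in $Z_{g,o}$. Otherwise $i'$ has an earlier name $(g',o')$, and the traffic is counted in $Z_{g',o'}$. In that case (8) gives

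$$d(p(i_0),o')\le2\rho_g+\rho_{g'}\le3\rho_{g'}.$$

Since $i_0$ is sparse at level $g'$, we have $(g',o')\in\mathcal N(i_0)$. At most $D$ variables are thus involved, and the cluster's load is at most $LD+2$. ■

*Proof of Theorem 1:* A cluster that is not removed has size between $7/8$ and $9/8$ of its nominal size. The placed clusters therefore have total nominal size at most $8N/7$. So at least $U/5$ servers are eligible at every placement. No server ever holds more than $\frac98(\frac{10}7+1.03)k<3k$ instances, which proves (i).

A cluster that is placed again after $n$ arrivals and departures has at most $9n$ members. Each name change causes one arrival, one departure and at most one direct migration. Migrations are thus at most $19$ times the name changes, and Lemma 7 bounds their expectation.

For congestion, condition on the whole clustering process, which is independent of the coins in Step 3 of Alg. 3. The last placement of each current cluster chose server $u$ with probability at most $5/U$, given all earlier choices. Also, $y_u$ is at most the total load of the clusters on $u$. On the event of Lemma 8,

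$$\mathbb E\exp\Big(\frac{y_u}{2LD}\Big)\le\exp\Big((e-1)\cdot\frac5U\cdot\frac{5LDU}{2LD}\Big)\le e^{22}.$$

Hence $\max_u y_u\le2LD\Gamma$, except with negligible probability. The total failure probability is at most $N^{-a}$. Since $L$, $D$, $\Gamma$ and $1/r$ are all $2^{O(\sqrt{\log N})}$, Lemma 2 and Sec. IV-A give (ii) and (iii).

Finally, suppose there are at most $N^a$ slots. Whenever the proposed placement violates the bound on $y_u$, use for that slot any balanced placement with $\max_u y_u\le1$. This adds at most $2N$ expected migrations in total. ■

## V. Discussions

### A. The Failure Probability Is Necessary

**Theorem 9.** *Let $\beta\ge1$ be an integer, let $U=256\beta^2$, and let $k$ be even. Put $R=\lfloor N/(12U^2\ln N)\rfloor$. Suppose an online algorithm keeps congestion at most $\beta\Lambda(t)$ with probability one, on feasible inputs of every length. Then its competitive ratio is at least $R/8$, even with unlimited server capacity and any additive constant.*

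*Proof:* Assume $R\ge1$. We use only external traffic, and set $\Lambda=1$. Call the set of instances on one server a *part*.

Draw $(16\beta)^R$ independent uniform balanced placements, called candidates. Two parts from different candidates share more than $2k/U$ instances with probability at most $e^{-k/(3U)}$. There are fewer than $N^{4R}\le e^{k/(3U)}$ pairs of parts. We may thus fix candidates for which no such intersection is that large.

For a nonempty set $C$ of instances, *request $C$* gives each member external traffic $2\beta/|C|$. The adversary plays $R$ rounds. In each round it keeps a uniformly random $1/(16\beta)$ fraction of the remaining candidates. It then lists all requests $C$ that are feasible for every survivor, and issues this list $N$ times. The last survivor serves the entire sequence, so the offline cost is at most $N$.

At the start of a round, divide the instances on each of the algorithm's servers into blocks of size $z=k/2$, discarding remainders. The blocks cover at least $N/2$ instances.

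Fewer than $8\beta$ parts meet a given block in $z/(4\beta)$ or more instances. Otherwise, $8\beta$ of them would cover at least $2z-64\beta^2k/U>z$ instances of the block. So with probability at least $1/2$, no candidate with such a part survives. In that case every subset of the block of size at least $z/2$ is on the list.

If the algorithm migrates in every pass through the list, it pays at least $N$. Otherwise one placement serves a whole pass. That placement cannot put a listed set on one server, so it has moved more than half of each such block. The expected cost of the round is therefore at least $N/8$.

Independent repetitions of the $R$ rounds remove any additive constant. ■

### B. Two Sites with Many Links

Suppose each instance runs at one of two sites of unlimited capacity, such as a private and a public cloud. One gateway instance is pinned at each site. Each request lists polynomially many links, each with its own traffic matrix. The load of a link is its traffic between pairs at different sites.

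**Corollary 10.** *In this model, parts (ii) and (iii) of Theorem 1 hold with $\beta=(\log N)^{O(1)}$.*

*Proof:* The proof of Theorem 6 works for any $r\in[1/N,1/8]$. Take $r=1/8$, so that $L$ is polylogarithmic. In each phase, run one copy of Alg. 1, with $Y(p)$ the site of landmark $p$ and $\theta=1/2$. Place each non-gateway instance according to its proxy.

With bounded noise, part (a) puts the proxies of both gateways on the correct side. Part (b), with a larger $a$ and a union bound, controls all links. Part (c) and Lemma 3 bound the migrations. The argument of Lemma 2 removes the prior. ■

### C. Offline Min-Max Cuts

**Corollary 11.** *Given $N$ vertices, two terminals and polynomially many nonnegative weight matrices, a randomized algorithm running in time $N^{O(\log N)}$ finds, with high probability, a terminal-separating cut whose largest weight is within $(\log N)^{O(1)}$ of the optimum.*

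*Proof:* Guess the optimum by binary search and scale it to one. Solve the Sherali–Adams linear program [17] for consistent distributions on all sets of at most $h+2$ vertices. Fix the terminals, and impose (6) for every matrix and every word of length at most $h$. An optimal cut is a feasible solution.

Run Alg. 1 once, with the vertices as landmarks, exact records, $r=1/8$ and $\theta=1/2$. The proofs of Theorem 6(a) and (b) use only (6) and relations among events on at most $h+2$ vertices, so they apply. A union bound over the matrices finishes the proof. ■

Taking one matrix per vertex gives the min-max $s$–$t$ cut objective of [5].

## VI. Concluding Remarks

For unit-size instances on identical servers with a non-blocking fabric, three times the server capacity lets online placement come within $N^{o(1)}$ of the offline optimum in both migrations and per-slot congestion. It needs no statistical model of the traffic. On unbounded horizons, a small failure probability is in general necessary.

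Several questions remain open. The superpolylogarithmic loss comes only from the clustering step, and we do not know whether it is needed. Our congestion bound is relative to the announced target, which may be much larger than the bandwidth left by background traffic. Oversubscribed topologies and a polynomial-time online implementation are also open.
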